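\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Kf}{Kf}
\DeclareMathOperator{\tr}{tr}

\title{Agreement and drift: how far quantized behaviours can displace opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the continuous-time opinion dynamics of Ceragioli and Frasca, in which individuals see only the rounded opinions of their neighbours. Earlier work asks whether the individuals agree. We ask where their opinions go, by comparing each solution with the solution of the linear consensus model from the same initial condition. Rounding errors move the average opinion, and a direct estimate allows them to accumulate in proportion to the logarithm of the initial spread. We prove that they do not: on every fixed weighted directed graph, every Krasovskii solution stays for all time within a distance of the linear solution that depends on the graph alone. For connected undirected graphs we estimate this distance through the reciprocals of the Laplacian eigenvalues. Its largest value among connected undirected unweighted graphs with $N$ nodes is of order $N^3$, up to a factor $\log N$, and its value on the path is $N^{2+o(1)}$. On the complete graph with equal weights it is bounded by an absolute constant. However, after a suitable and arbitrarily small change of the weights, there is an open set of initial conditions from which the group reaches exact consensus at a distance of order $N$ from its initial average. This order is optimal for symmetric weights between $1$ and $2$.
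\end{abstract}

\section{Introduction}
The linear model of opinion formation predicts both that a group will agree and what it will agree on. In this model, the opinions $y_i\in\R$ satisfy
\begin{equation}\label{eq:linear}
\dot y_i=\sum_j a_{ij}\,[y_j-y_i],\qquad i\in\I=\{1,\dots,N\},
\end{equation}
where $a_{ij}\ge0$ is the influence of $j$ on $i$. If the weights are symmetric and the graph is connected, all opinions tend to the initial average.

Ceragioli and Frasca~\cite{CF} studied individuals who observe only each other's \emph{behaviours}, modelled as opinions rounded to the nearest integer:
\begin{equation}\label{eq:model}
\dot x_i=\sum_j a_{ij}\,[q(x_j)-x_i],\qquad q(s)=\lfloor s+\tfrac12\rfloor .
\end{equation}
They showed that the first prediction survives in an approximate form. Consensus can fail, but on weight-balanced connected graphs the solutions approach a tube around the line of consensus points, with a radius that depends only on the graph.

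Their result does not locate the solution along the tube, and so it leaves the second prediction open. With symmetric weights and degrees $d_j=\sum_k a_{jk}$, the average opinion has derivative
\[
\frac1N\sum_j d_j\,[q(x_j)-x_j],
\]
and nothing pulls it back to its initial value. If the initial opinions are spread over an interval of length $R$, reaching the tube takes a time of order $\log R$. Treating the rounding errors as a bounded disturbance therefore allows a drift of order $\log R$. For a discrete-time version of~\eqref{eq:model}, such a drift really occurs (Remark~\ref{rem:discrete}).

\smallskip
Our purpose is to determine how far~\eqref{eq:model} can depart from~\eqref{eq:linear}. We define the \emph{deviation} of the graph with adjacency matrix $A=(a_{ij})$ as
\begin{equation}\label{eq:dev}
\dev(A)=\sup\ \max_{i\in\I}|x_i(t)-y_i(t)|,
\end{equation}
where the supremum is over all $t\ge0$, all common initial conditions $x(0)=y(0)\in\R^N$, and all Krasovskii solutions of~\eqref{eq:model}.

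Our \emph{first} result is that $\dev(A)$ is finite for every weighted directed graph. Two mechanisms are responsible. The rounding errors of an individual who moves fast cancel over time. An individual whose linear opinion has settled may keep an error of constant sign, but cannot push the group through a rounding threshold. We show that each individual spends only a bounded time outside these two regimes.

Our \emph{second} result is an explicit estimate for connected undirected graphs, in terms of the reciprocals of the Laplacian eigenvalues. If the graph is also unweighted, the estimate gives $\dev(A)=O(\Kf\log N)$, where $\Kf$ is the Kirchhoff index.

Our \emph{third} result is a lower bound for graphs that contain a large cohesive group. It shows that the spectral sum in the estimate is needed. It also shows that the largest deviation among connected undirected unweighted graphs lies between $(\frac1{64}-o(1))N^3$ and $O(N^3\log N)$.

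Our \emph{fourth} result concerns two graphs that are central in~\cite{CF}. On the path, the deviation is $N^{2+o(1)}$, which matches the exponent of the disagreement found there. On complete graphs with symmetric weights in $[1,2]$, it is at most a constant times the number of \emph{distinct} Laplacian eigenvalues, and this order can be attained. Thus the deviation is bounded for equal weights, whereas weights arbitrarily close to equal can produce an exact consensus that misses the initial average by order $N$.

\paragraph{Relations with the literature.}
Later work on~\eqref{eq:model} and its binary version has addressed disagreement, limit cycles, Zeno solutions and line graphs~\cite{CCFP,CFP}. We know of no previous bound on~\eqref{eq:dev}. In quantized consensus, the loss of the average is a familiar difficulty, which is usually avoided by designing the protocol to preserve it~\cite{CFFTZ,CDF}. The closest estimate for a protocol that does not preserve the average is due to Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis~\cite{NOOT}. For a discrete-time algorithm that rounds down, with $Q$ levels per unit and a given initial range, they bound the error in the consensus value by a quantity of order $(\log Q)/Q$. For a gossip algorithm with deterministic rounding, \cite[Remark~4.1]{CFFZ} reports an error that depends on the initial condition. For~\eqref{eq:model}, our first result gives the rate $1/Q$, uniformly in time and in the initial condition.

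Some of our tools are classical. That fast motion smooths a nonlinearity is the principle of dither~\cite{ZS}, and we exploit it by the integration by parts that is customary in averaging. Convergence rates for the periodic homogenization of ordinary differential equations are studied in~\cite{IM,Ni}. In our problem the field is discontinuous, and the oscillations die out at times that differ between individuals and are unbounded in the initial data. The spectral estimate uses a Remez-type inequality for exponential sums. It is a variant, with explicit constants, of the inequality of Borwein and Erd\'elyi~\cite{BE}. Our proof combines their comparison of interpolation nodes with a product of Fourier multipliers in the spirit of~\cite{LK}.

\paragraph{Outline of the paper.}
Section~\ref{sec:basic} reduces the problem to estimates on the linear solution. Section~\ref{sec:general} proves that the deviation is finite, and Section~\ref{sec:spectral} estimates it on undirected graphs. The lower bound is in Section~\ref{sec:lower}. Complete graphs and paths are treated in Section~\ref{sec:special}, and Section~\ref{sec:end} discusses what remains open.

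\section{Fundamental properties of the deviation}\label{sec:basic}
Throughout, $A\ne0$ is a nonnegative matrix with zero diagonal. We write $d_i=\sum_ja_{ij}$, $d=\max_id_i$, $D=\diag(d_i)$ and $L=D-A$. The graph is \emph{undirected} if $A=A^\top$, and \emph{unweighted} if all $a_{ij}\in\{0,1\}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, so that $\|A\|=d$ and $\|L\|=2d$. The Lebesgue measure of $E\subset\R$ is $|E|$.

A \emph{solution} of~\eqref{eq:model} will always mean a Krasovskii solution. By measurable selection~\cite{Fil}, this is a locally absolutely continuous function such that, almost everywhere,
\begin{equation}\label{eq:inclusion}
\dot x=-Dx+Av,
\end{equation}
where $v$ is measurable, $v_j=q(x_j)$ if $x_j\notin\Z+\frac12$, and $v_j\in[k,k+1]$ if $x_j=k+\frac12$ with $k\in\Z$. This class contains the Carath\'eodory solutions. Both kinds of solutions exist from every initial condition, are bounded, and extend to $[0,\infty)$~\cite[Theorem~1]{CF}. They need not be unique. Note that $-x$ is a solution whenever $x$ is.

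Given a solution, let $y(t)=e^{-Lt}x(0)$, $z=x-y$ and $u=v-x$. Then
\begin{equation}\label{eq:z}
\dot z=-Lz+Au,\qquad z(0)=0,\qquad \|u\|\le\tfrac12 .
\end{equation}
The matrices $e^{-Lt}$, $t\ge0$, are stochastic, the eigenvalue $0$ of $L$ is semisimple, and the other eigenvalues have positive real parts. Hence
\[
b=d\Big(1+\int_0^\infty\|Le^{-Lt}\|\dd t\Big)
\]
is finite. Moreover $b\ge2d$, because $\int_0^\infty Le^{-Lt}\dd t$ is a nonzero projection. In particular, all eigenvalues of $L$ have modulus at most $b$. Substituting $z(t)=\int_0^te^{-L(t-s)}Au(s)\dd s$ into the right-hand side of~\eqref{eq:z}, we obtain
\begin{equation}\label{eq:speed}
\|\dot z(t)\|\le b/2\qquad\text{for almost every }t.
\end{equation}

The next proposition is the basis of all our upper bounds. Its hypotheses involve only the linear solution. The function $\chi_j$ may vanish when individual $j$ has settled, and $\psi_j$ should be thought of as $1/\dot y_j$ when $j$ moves fast.

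\begin{proposition}[Reduction to the linear solution]\label{prop:reduction}
Let $c\in\R$. For each $j\in\I$, let $\chi_j:[0,\infty)\to\{0,1\}$ be measurable and $\psi_j:[0,\infty)\to\R$ be locally absolutely continuous, with
\[
|\psi_j|\le1/b,\qquad |y_j(t)-c|\le\tfrac1{16}\ \text{ whenever }\chi_j(t)=0 .
\]
Define $\rho_j=|\chi_j-\psi_j\dot y_j|+b|\psi_j|+|\dot\psi_j|$. Then every solution with $x(0)=y(0)$ satisfies
\[
\sup_{t\ge0}\|x(t)-y(t)\|\le1+3\int_0^\infty\|A\rho(t)\|\dd t .
\]
\end{proposition}

\begin{proof}
We first remove the oscillating part of the errors. The function $U(s)=\frac1{16}-\frac12\dist(s,\Z)^2$ is Lipschitz, satisfies $|U|\le\frac1{16}$, and has derivative $q(s)-s$ outside $\Z+\frac12$. Almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}U(x_j)=u_j\dot x_j .
\]
This is the chain rule at times when $x_j\notin\Z+\frac12$. At almost all other times both sides vanish, since the derivative of an absolutely continuous function is zero almost everywhere on each of its level sets.

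Put $g_j=\psi_jU(x_j)$. Using $\dot x_j=\dot y_j+\dot z_j$, we find $\chi_ju_j=\dot g_j+r_j$, where
\[
r_j=u_j(\chi_j-\psi_j\dot y_j)-\psi_ju_j\dot z_j-\dot\psi_jU(x_j).
\]
By~\eqref{eq:speed}, $|r_j|\le\rho_j/2$. We also have $|g_j|\le\rho_j/(16b)$ and $\|Ag\|\le d/(16b)\le\frac1{16}$. Set
\[
w=z-Ag+c\1,\qquad \tilde u_j=(1-\chi_j)u_j,\qquad h=Ar-LAg .
\]
Then $\|h\|\le\frac34\|A\rho\|$, and~\eqref{eq:z} becomes
\begin{equation}\label{eq:w}
\dot w_i=\sum_ja_{ij}\,[w_j+\tilde u_j-w_i]+h_i .
\end{equation}
Since $x_j-w_j=y_j-c+(Ag)_j$, we have $|x_j-w_j|\le\frac18$ whenever $\chi_j=0$.

Next we show that the remaining errors $\tilde u_j$ cannot carry $M=\max_iw_i$ upwards through the set $B=\bigcup_{k\in\Z}(k+\frac18,k+\frac38)$. Suppose that $M\in(k+\frac18,k+\frac38)$. If $\chi_j=1$, then $w_j+\tilde u_j=w_j\le M$. If $\chi_j=0$, then $x_j\le M+\frac18<k+\frac12$, so $v_j\le k$ and
\[
w_j+\tilde u_j=v_j+(w_j-x_j)\le k+\tfrac18<M .
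\]
For almost every $t$, $\dot M=\dot w_i$ for an index $i$ attaining the maximum. Thus~\eqref{eq:w} gives $\dot M\le\|h\|$ at almost all times when $M\in B$.

Let $\Phi(s)=\int_0^s\1_B$. By the previous inequality, $\Phi(M(t))-\Phi(M(0))\le\int_0^t\|h\|$. The function $4\Phi(s)-s$ is periodic with oscillation $\frac34$, and $M(0)\le c+\frac1{16}$. Therefore
\[
z_i(t)\le M(t)-c+\tfrac1{16}\le\tfrac78+4\int_0^t\|h\|\le1+3\int_0^\infty\|A\rho\| .
\]
Replacing $x,y,c,\psi$ by their opposites gives the same bound for $-z_i$.
\end{proof}

We now make a choice of $\chi_j$ and $\psi_j$ that will serve in the next two sections.

\begin{lemma}[Contribution of one individual]\label{lem:one}
Fix $j\in\I$ and $0<\mu\le b$, and assume that $y_j(t)\to c$. Let $\tau\ge0$ be the smallest time such that $|\dot y_j|\le b$ on $[\tau,\infty)$. Let $\sigma\ge\tau$ be such that $|y_j-c|\le\frac1{16}$ on $[\sigma,\infty)$, and put
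\[
F(t)=b^{-1}e^{\mu(t-\tau)}\dot y_j(t).
\]
Then either $\tau=0$ or $|F(\tau)|=1$. Moreover, $\chi_j$ and $\psi_j$ can be chosen in Proposition~\ref{prop:reduction} so that
\begin{equation}\label{eq:one}
\int_0^\infty\rho_j\dd t\le(\sigma-\tau)+\frac3\mu+\int_0^\tau\frac{\dd t}{1+F^2}
+\frac1b\int_0^\tau e^{\mu(t-\tau)}\frac{|\dot F|}{1+F^2}\dd t .
\end{equation}
\end{lemma}

\begin{proof}
The time $\tau$ exists because $\dot y\to0$, and the first claim follows by continuity. Take $\chi_j=\1_{[0,\sigma)}$ and
\[
\psi_j(t)=\frac{e^{\mu(t-\tau)}}{b}\,\frac{F(t)}{1+F(t)^2}\quad(t\le\tau),\qquad
\psi_j(t)=\psi_j(\tau)e^{-\mu(t-\tau)}\quad(t>\tau).
\]
Then $b|\psi_j|\le\frac12e^{-\mu|t-\tau|}$, so $\int b|\psi_j|\le1/\mu$. Before $\tau$ we have $\chi_j-\psi_j\dot y_j=1/(1+F^2)$. After $\tau$ we have $|\chi_j-\psi_j\dot y_j|\le\chi_j+b|\psi_j|$, whose integral is at most $\sigma-\tau+1/(2\mu)$. Finally,
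\[
|\dot\psi_j|\le\mu|\psi_j|+\1_{[0,\tau]}\,\frac{e^{\mu(t-\tau)}}{b}\,\frac{|\dot F|}{1+F^2},
\]
and $\int\mu|\psi_j|\le1/b\le1/\mu$. Adding these estimates proves~\eqref{eq:one}.
\end{proof}

\section{Bounded deviation on general graphs}\label{sec:general}
The main result of this section requires no connectivity, symmetry or balance.

\begin{theorem}[Bounded deviation]\label{thm:finite}
For every weighted directed graph, $\dev(A)<\infty$.
\end{theorem}

To prove it, we must bound the right-hand side of~\eqref{eq:one} independently of the initial condition. We shall use the following observation here and in the next section.
\begin{itemize}
\item[$(\ast)$] If $E\subset\R$ is compact and $0\le s_0<\dots<s_n\le|E|$ with $n\ge1$, then there are $t_0<\dots<t_n$ in $E$ such that $t_{k+1}-t_k\ge s_{k+1}-s_k$ for all $k$.
\end{itemize}
Indeed, $t\mapsto|E\cap(-\infty,t]|$ is nondecreasing and $1$-Lipschitz, and it maps $E$ onto $[0,|E|]$.

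\begin{lemma}\label{lem:ode}
Let $\mu>0$. Let $\V$ be the space of real solutions on $\R$ of a homogeneous scalar linear differential equation with constant real coefficients, whose characteristic roots all have negative real parts. There is $C=C(\V,\mu)$ such that every $F\in\V$ satisfies:
\begin{itemize}
\item[(i)] $\int_{-\infty}^0(1+F^2)^{-1}\dd t\le C$, provided that $|F(0)|=1$;
\item[(ii)] $\int_{-\infty}^0e^{\mu t}|\dot F|(1+F^2)^{-1}\dd t\le C$;
\item[(iii)] $\sup_{t\ge0}|F(t)|\le C\max_{[0,1]}|F|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n$ be the order of the equation and $H$ its companion matrix, so that $X=(F,\dot F,\dots,F^{(n-1)})^\top$ solves $\dot X=HX$. Choose $C_0,\nu,\delta>0$ such that $\|e^{Hs}\|\le C_0e^{-\nu s}$ for $s\ge0$ and $\|e^{Hs}-I\|\le\frac12$ for $0\le s\le\delta$. For integers $l\ge1$, put $I_l=[-l\delta,-(l-1)\delta]$ and $J_l=\|X(-l\delta)\|$. By the choice of $\delta$, for each $l$ there is $k\in\{0,\dots,n-1\}$ such that
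\begin{equation}\label{eq:jet}
|F^{(k)}|\ge J_l/2\quad\text{throughout }I_l .
\end{equation}

(i) If $|F(0)|=1$, then $J_l\ge e^{\nu l\delta}/C_0$. The intervals with $J_l\le4$ are therefore bounded in number, and each contributes at most $\delta$. Suppose that $J_l>4$, and let $E=\{t\in I_l:|F(t)|\le\sqrt{J_l}\}$. If $k=0$ in~\eqref{eq:jet}, then $E$ is empty. If $k\ge1$ and $|E|>0$, use $(\ast)$ to choose $t_0<\dots<t_k$ in $E$ with gaps at least $\eta=|E|/k$. The mean value theorem for divided differences gives
\[
\frac{J_l}2\le k!\,\Big|\sum_{i=0}^k\frac{F(t_i)}{\prod_{i'\ne i}(t_i-t_{i'})}\Big|
\le\sqrt{J_l}\sum_{i=0}^k\frac{k!}{i!\,(k-i)!\,\eta^k}=\sqrt{J_l}\,\Big(\frac2\eta\Big)^k .
\]
In all cases $|E|\le2n(2/\sqrt{J_l})^{1/n}$, and hence
\[
\int_{I_l}\frac{\dd t}{1+F^2}\le\frac\delta{J_l}+2n\Big(\frac2{\sqrt{J_l}}\Big)^{1/n}.
\]
These terms are dominated by a convergent geometric series that does not depend on $F$.

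(ii) We may assume $F\ne0$, so that $\dot F$ is a nonzero element of $\V$. Apply~\eqref{eq:jet} to $\dot F$. By Rolle's theorem, $\dot F$ has at most $n-1$ zeros in $I_l$. The total variation of $\arctan F$ on $I_l$ is thus at most $\pi n$, and the integral is at most $\pi n\sum_{l\ge1}e^{-\mu(l-1)\delta}$.

(iii) Both sides define norms on the finite-dimensional space $\V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Suppose first that the graph is strongly connected. Then $y(t)\to c\1$ for some $c$, and $L$ has $N-1$ nonzero eigenvalues $\lambda_k$, counted with multiplicity. Take $\mu=\frac12\min_k\operatorname{Re}\lambda_k$. By the Cayley--Hamilton theorem, $\prod_k(\frac{\mathrm d}{\mathrm dt}+\lambda_k)\dot y_j=0$. The function $F(\tau+\cdot)$ of Lemma~\ref{lem:one} therefore solves the equation with characteristic roots $\mu-\lambda_k$, which depends only on $A$.

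Parts (i) and (ii) of Lemma~\ref{lem:ode} bound the two integrals in~\eqref{eq:one} when $\tau>0$, and they vanish when $\tau=0$. Since $|F|\le e^\mu$ on $[\tau,\tau+1]$, part (iii) gives $|\dot y_j(t)|\le Cbe^{\mu}e^{-\mu(t-\tau)}$ for $t\ge\tau$. Integrating from $t$ to $\infty$, we see that $\sigma-\tau$ can be chosen to depend only on $A$. Hence every $\int\rho_j$ is bounded in terms of $A$, and Proposition~\ref{prop:reduction} applies.

In a general graph, call a strongly connected component \emph{closed} if its members are influenced by nobody outside it. On a closed component with at least two nodes, $x$ solves~\eqref{eq:inclusion} for the induced graph, so the first part bounds $z$ there. On a closed singleton, $z$ vanishes. Let $\mathcal R$ be the set of the remaining nodes. Each of them is influenced, possibly indirectly, by a closed component. Hence the principal submatrix $L_{\mathcal R}$ has only eigenvalues with positive real parts. By~\eqref{eq:z}, $z_{\mathcal R}$ solves an exponentially stable linear system, with zero initial condition and an input bounded in terms of $A$. It is therefore bounded in terms of $A$ as well.
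\end{proof}

\begin{remark}[Fine quantizers]
If $q(s)$ is replaced by $\delta q(s/\delta)$ with $\delta>0$, then $x/\delta$ solves~\eqref{eq:model}. Thus $\|x(t)-e^{-Lt}x(0)\|\le\delta\dev(A)$ for all times and all initial conditions.
\end{remark}

\begin{remark}[Failure in discrete time]\label{rem:discrete}
On the unweighted complete graph with four nodes, the Euler scheme with step $\frac13$ reads $x_i^+=\frac13\sum_{j\ne i}q(x_j)$. Let $r_0=0$ and $r_{k+1}=-3r_k-1$. If the behaviours are $(h+r_{k+1},h,h,h)$, then one step later they are $(h'+r_k,h',h',h')$ with $h'=h-r_k$, and their sum has increased by one. Starting from $(r_T,0,0,0)$, where $|r_T|\le3^T$, the scheme therefore ends at a consensus that exceeds the initial average by $T/4$. No rounding tie occurs along the way.
\end{remark}

\section{Spectral estimate on undirected graphs}\label{sec:spectral}
Assume that the graph is undirected and connected, and let $\lambda_*$ be the smallest nonzero eigenvalue of $L$. Let $\Lambda_j$ be the set of nonzero eigenvalues that have an eigenvector with nonzero $j$-th entry. Define
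\[
K_j=\sum_{\lambda\in\Lambda_j}\frac1\lambda,\qquad\alpha_j=\max_ia_{ij}.
\]
A multiple eigenvalue is counted only once in $K_j$.

\begin{theorem}[Spectral estimate]\label{thm:spectral}
On every connected undirected graph,
\begin{equation}\label{eq:spectral}
\dev(A)\le1+\sum_{j\in\I}\alpha_j\Big(150\,K_j+\frac6{\lambda_*}\log\frac b{\lambda_*}\Big).
\end{equation}
Moreover, $b/\lambda_*\le\kappa(1+2\sqrt N\kappa)$, where $\kappa=d/\lambda_*$.
\end{theorem}

We have not tried to optimize the constants. In the proof, Lemma~\ref{lem:ode} is replaced by the following inequality.

\begin{lemma}[Remez-type inequality]\label{lem:remez}
Let $\nu_1,\dots,\nu_n$ be distinct positive numbers, $n\ge1$, and put $K=\sum_k1/\nu_k$. Let $\V$ be the real span of $1,e^{-\nu_1t},\dots,e^{-\nu_nt}$. If $E$ is compact, $|E|\ge5K$ and $t\ge\max E$, then
\[
|G(t)|\le2\max_E|G|\qquad\text{for all }G\in\V .
\]
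\end{lemma}

\begin{proof}
By Rolle's theorem and induction, a nontrivial combination of $m$ distinct real exponentials has at most $m-1$ real zeros, counted with multiplicity. We write $G(\infty)$ for the constant term of $G$.

\emph{Step 1: an interval.} Put $h_k=2\sqrt3/\nu_k$ and
\[
(T_kf)(t)=\frac1{h_k}\int_0^{h_k}f(t+s)\dd s+\frac{f(t+h_k)-f(t)}{\nu_kh_k}.
\]
These operators commute and fix the constants, and $T_k$ annihilates $e^{-\nu_kt}$. At frequency $2\vartheta/h_k$, the Fourier multiplier of $T_k$ has squared modulus
\[
\sin^2\vartheta\,\big(\vartheta^{-2}+\tfrac13\big)\le1 .
\]
For $0<|\vartheta|<\pi$ this inequality follows from the expansion $1/\sin^2\vartheta=\vartheta^{-2}+\frac13+\cdots$, whose coefficients are nonnegative. For $|\vartheta|\ge\pi$ it is immediate. Hence $T=T_1\cdots T_n$ is a contraction of $L^2(\R)$. The function $T(G\1_{[0,5K]})$ equals $G(\infty)$ on $[0,(5-2\sqrt3)K]$. Since $5/(5-2\sqrt3)<4$, we get
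\begin{equation}\label{eq:interval}
|G(\infty)|\le2\max_{[0,5K]}|G|\qquad(G\in\V).
\end{equation}

\emph{Step 2: interpolation.} Given nodes $t_0<\dots<t_n$, let $\ell_k\in\V$ equal $1$ at $t_k$ and $0$ at the other nodes. These $n$ zeros are simple and there are no others, so $(-1)^{n-k}\ell_k>0$ on $(t_n,\infty)$. The derivative $\ell_k'$ has at most $n-1$ zeros, and Rolle's theorem places all of them between the zeros of $\ell_k$. Thus $|\ell_k|$ is increasing on $[t_n,\infty)$, and
\begin{equation}\label{eq:lagrange}
|G(t)|\le\max_k|G(t_k)|\sum_{k=0}^n|\ell_k(\infty)|\qquad(t\ge t_n).
\end{equation}
Let $P$ be the error of the best uniform approximation of $1$ on $[0,5K]$ by combinations of $e^{-\nu_1t},\dots,e^{-\nu_nt}$. By Chebyshev's alternation theorem~\cite{Ch}, $P$ takes the values $\pm\max_{[0,5K]}|P|$ with alternating signs at some points $s_0<\dots<s_n$ of $[0,5K]$. For these nodes, $|P(\infty)|=\max_{[0,5K]}|P|\,\sum_k|\ell_k(\infty)|$. By~\eqref{eq:interval}, the sum in~\eqref{eq:lagrange} is then at most $2$.

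\emph{Step 3: widening the gaps.} Differentiating the interpolation conditions gives $\partial\ell_k/\partial t_l=-\ell_k'(t_l)\,\ell_l$ for $l\ne k$. Consequently
\[
\frac{\partial}{\partial t_l}|\ell_k(\infty)|=-(-1)^{l-k}\ell_k'(t_l)\,|\ell_l(\infty)| .
\]
The number $(-1)^{l-k}\ell_k'(t_l)$ is positive for $l>k$ and negative for $l<k$. So $|\ell_k(\infty)|$ does not increase when the other nodes move away from $t_k$ while keeping their order. It is also unchanged when all nodes are translated together. Hence it does not increase when the gaps between consecutive nodes are widened. By $(\ast)$, the set $E$ contains nodes whose gaps are at least those of $s_0,\dots,s_n$. For them the sum in~\eqref{eq:lagrange} is at most $2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Let $c$ be the initial average and fix $j$. The function $\dot y_j$ is a combination of the exponentials $e^{-\lambda t}$ with $\lambda\in\Lambda_j$. Put $\underline\lambda=\min\Lambda_j$, apply Lemma~\ref{lem:one} with $\mu=\underline\lambda/4$, and consider
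\[
G(t)=e^{\mu(t-\tau)}F(t)=b^{-1}e^{2\mu(t-\tau)}\dot y_j(t).
\]
Its decay rates satisfy $\lambda-2\mu\ge\lambda/2$. Lemma~\ref{lem:remez} therefore applies to $G$ on compact sets of measure at least $10K_j$. We estimate the terms of~\eqref{eq:one} in turn.

If $\tau>0$, then $|G(\tau)|=1$. The set $\{t\in[0,\tau]:|G(t)|<\frac12\}$ has measure at most $10K_j$, since otherwise one of its compact subsets would contradict Lemma~\ref{lem:remez}. On the rest of $[0,\tau]$ we have $|F(t)|\ge\frac12e^{\mu(\tau-t)}$. Thus
\[
\int_0^\tau\frac{\dd t}{1+F^2}\le10K_j+\int_0^\infty\frac{\dd s}{1+e^{2\mu s}/4}\le10K_j+\frac1\mu .
\]
The function $F$ has at most $\#\Lambda_j$ intervals of monotonicity, and each $\lambda\in\Lambda_j$ is at most $b$. So the last term of~\eqref{eq:one} is at most $\pi\,\#\Lambda_j/b\le\pi K_j$.

Finally, put $\tau'=\tau+10K_j$ and apply Lemma~\ref{lem:remez} to $E=[\tau,\tau']$, on which $|\dot y_j|\le b$. For $t\ge\tau'$ we obtain $|\dot y_j(t)|\le2be^{-2\mu(t-\tau')}$, and hence $|y_j(t)-c|\le(b/\mu)e^{-2\mu(t-\tau')}$. We may therefore take
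\[
\sigma-\tau=10K_j+\frac1{2\mu}\log\frac{16b}\mu .
\]
Using $1/\underline\lambda\le K_j$ and $\lambda_*\le\underline\lambda\le b$, we conclude that
\[
\int_0^\infty\rho_j\le(20+\pi)K_j+\frac{16+2\log64}{\underline\lambda}+\frac2{\underline\lambda}\log\frac b{\underline\lambda}
\le50K_j+\frac2{\lambda_*}\log\frac b{\lambda_*}.
\]
Since $\|A\rho\|\le\sum_j\alpha_j\rho_j$, Proposition~\ref{prop:reduction} gives~\eqref{eq:spectral}. The bound on $b$ follows from $\|Le^{-Lt}\|\le\sqrt N\,\|Le^{-Lt}\|_2\le2\sqrt N\,d\,e^{-\lambda_*t}$.
\end{proof}

\section{Cohesive groups and large drift}\label{sec:lower}
We now show that sums of reciprocal eigenvalues reflect an actual feature of the dynamics. A cohesive group absorbs a moderate outside influence without changing its behaviour. If that influence stays just below the group's threshold for a long time, the average opinion moves steadily towards the group.

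Let the graph be connected and undirected. Suppose that $\I$ is partitioned into a \emph{core} $\Cc$ with $n\ge1$ nodes and a \emph{periphery} $\Pp$ with $m\ge1$ nodes, such that
\begin{itemize}
\item[(a)] each $p\in\Pp$ has the same weight $\beta_p\ge0$ to every node of $\Cc$;
\item[(b)] the sum $\sum_{j\in\Cc}a_{ij}$ is the same for all $i\in\Cc$.
\end{itemize}
Put $\omega_\Cc=\sum_{i,j\in\Cc}a_{ij}$ and $\omega_\Pp=\sum_{i,j\in\Pp}a_{ij}$. Let $A_\Pp$ and $L_\Pp$ be the principal submatrices of $A$ and $L$ indexed by $\Pp$. The matrix $L_\Pp$ is positive definite. Let $\nu_1,\dots,\nu_r$ be its distinct eigenvalues whose eigenspaces are not orthogonal to $\beta$, and set $K_\Pp=\sum_k1/\nu_k$.

\begin{theorem}[Drift towards a core]\label{thm:lower}
Assume (a), (b) and $\omega_\Cc>\omega_\Pp$, and let
\[
\theta=\frac{\omega_\Cc-\omega_\Pp}{2N}\,K_\Pp .
\]
There is an open set $\Omega\subset\R^N$ such that every solution starting in $\Omega$ satisfies $|x_i(t)|<\frac12$ for all $i\in\Cc$ and $t\ge0$. Every number in $(-\theta,\theta)$ is the average of the entries of some point of $\Omega$. In particular, $\dev(A)\ge\theta-\frac12$.
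\end{theorem}

\begin{proof}
Since $L_\Pp\1=n\beta$, we have
\begin{equation}\label{eq:green}
\int_0^\infty\beta^\top e^{-L_\Pp t}\dd t=\beta^\top L_\Pp^{-1}=\frac1n\1^\top .
\end{equation}
Let $\Omega$ be the open set of initial conditions such that $|x_i(0)|<\frac12$ for $i\in\Cc$ and
\[
\eta:=\sup_{t\ge0}|\beta^\top e^{-L_\Pp t}x_\Pp(0)|<\frac{\omega_\Cc-\omega_\Pp}{2n}.
\]
Consider a solution starting in $\Omega$. Until some core opinion first reaches $\pm\frac12$, we have $v_\Cc=0$, so that
\begin{equation}\label{eq:core}
\dot x_\Pp=-L_\Pp x_\Pp+A_\Pp u_\Pp,\qquad \dot x_i=\beta^\top v_\Pp-d_ix_i\quad(i\in\Cc).
\end{equation}
The entries of $e^{-L_\Pp t}$ are nonnegative. Variation of constants and~\eqref{eq:green} thus give $|\beta^\top x_\Pp|\le\eta+\omega_\Pp/(2n)$. Hence
\[
|\beta^\top v_\Pp|\le\eta':=\eta+\frac{\omega_\Pp}{2n}+\frac{\beta^\top\1}2<\frac12\Big(\frac{\omega_\Cc}n+\beta^\top\1\Big)=\frac{d_i}2\qquad(i\in\Cc).
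\]
It follows that $|x_i|\le\max\{|x_i(0)|,\eta'/d_i\}<\frac12$. So no core opinion ever reaches $\pm\frac12$.

To find the averages, let
\[
\varphi(t)=\sum_{k=1}^re^{-\nu_kt}\prod_{l\ne k}\frac{\nu_l}{\nu_l-\nu_k},\qquad t\ge0.
\]
This is the probability that a sum of independent exponential variables with rates $\nu_1,\dots,\nu_r$ exceeds $t$. Thus $0\le\varphi\le1$ and $\int_0^\infty\varphi=K_\Pp$. By the definition of the $\nu_k$, some combination $\xi$ of eigenvectors of $L_\Pp$ satisfies $\beta^\top e^{-L_\Pp t}\xi=\varphi(t)$. By~\eqref{eq:green}, $\1^\top\xi=nK_\Pp$. For $|s|<(\omega_\Cc-\omega_\Pp)/(2n)$, the point with $x_\Cc=0$ and $x_\Pp=s\xi$ belongs to $\Omega$ and has average $snK_\Pp/N$. These averages fill $(-\theta,\theta)$. The last claim holds because the linear solution tends to the initial average.
\end{proof}

\begin{example}[Clique with a tail]\label{ex:tail}
Let $\Cc$ be an unweighted clique. Let $\Pp$ be an unweighted path with $m=\lfloor N/2\rfloor$ nodes, whose first node alone is joined to the core, by an edge of weight $1$ to each member. The matrix $L_\Pp$ is tridiagonal and irreducible, so its eigenvalues are simple and no eigenvector is orthogonal to $\beta=(1,0,\dots,0)^\top$. Since $(L_\Pp^{-1})_{kl}=\frac1n+\min\{k,l\}-1$, we get
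\[
K_\Pp=\tr L_\Pp^{-1}=\frac mn+\frac{m(m-1)}2,\qquad\omega_\Cc-\omega_\Pp=n(n-1)-2(m-1).
\]
Thus $\theta=N^3/64+O(N^2)$. For solutions starting in $\Omega$, equation~\eqref{eq:core} also gives $\limsup_{t\to\infty}|x_p(t)|\le\frac12(L_\Pp^{-1}A_\Pp\1)_p\le m^2$ for $p\in\Pp$. The opinions can therefore end within $O(N^2)$ of each other, while all of them are at distance about $N^3/64$ from the initial average.
\end{example}

The Kirchhoff index of a connected undirected graph is $\Kf=N\sum_k1/\lambda_k$, where the sum runs over the nonzero eigenvalues of $L$ with multiplicity. It equals the sum of the effective resistances between all unordered pairs of nodes~\cite{GM}.

\begin{corollary}[Unweighted graphs]\label{cor:cubic}
There is an absolute constant $C$ such that $\dev(A)\le C\Kf\log N$ on every connected undirected unweighted graph. The maximum of $\dev(A)$ over such graphs with $N$ nodes lies between $(\frac1{64}-o(1))N^3$ and $CN^3\log N$.
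\end{corollary}

\begin{proof}
Effective resistances are at most $N-1$, so $\Kf\le N^3/2$. In Theorem~\ref{thm:spectral} we have $\alpha_j=1$, $\sum_jK_j\le\Kf$ and $\max\{1,\kappa\}\le N/\lambda_*\le\Kf$. This proves the upper bounds. The lower bound is Example~\ref{ex:tail}.
\end{proof}

\begin{remark}[Tightness of the spectral sum]
Suppose that the graph in Theorem~\ref{thm:lower} is unweighted, that $\Cc$ is a clique with $n\ge2N/3$, and that no eigenvector of $L_\Pp$ is orthogonal to $\beta$. Then
\[
\dev(A)\ge\frac1{18}\sum_jK_j-\frac12 .
\]
Indeed, the vectors that are constant on $\Cc$ form an $L$-invariant space of dimension $m+1$. By Cauchy interlacing, the reciprocals of the nonzero eigenvalues of $L$ on this space sum to at most $\tr L_\Pp^{-1}=K_\Pp$. The only other eigenvalue is $n+\beta^\top\1\ge n$. The Rayleigh quotient of $\1$ shows that $L_\Pp$ has an eigenvalue at most $n$, so $K_\Pp\ge1/n$. Hence $K_j\le2K_\Pp$ for all $j$. Finally, $\omega_\Cc-\omega_\Pp\ge(n-m)(N-1)$ and $N\ge3$ give $\theta\ge NK_\Pp/9$.
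\end{remark}

\section{Deviation on special graphs}\label{sec:special}

\subsection{Complete graph}
On the complete graph with equal weights, every solution converges to consensus~\cite[Theorem~6]{CF}. The next theorem shows that the agreed value is within a constant of the initial average, whatever the size of the group. It also shows that this accuracy is fragile.

\begin{theorem}[Deviation--Complete graph]\label{thm:complete}
Consider undirected graphs with $a_{ij}\in[1,2]$ for all $i\ne j$, and let $s\le N-1$ be the number of distinct nonzero eigenvalues of $L$.
\begin{itemize}
\item[(i)] For every such graph, $\dev(A)\le330\,s$. In particular, $\dev(A)\le330$ if the weights are equal.
\item[(ii)] Let $\epsilon\in(0,1]$, and let $m$ be an integer with $1\le m\le N/4$. There is such a graph with weights in $[1,1+\epsilon]$ and $s\le m+1$, together with a nonempty open set of initial conditions with average larger than $m/8$, from which every solution converges to the consensus point $0$.
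\end{itemize}
\end{theorem}

\begin{proof}
(i) Write $L=L_0+L_1$ with $L_0=NI-\1\1^\top$. Then $L_1$ is the Laplacian of an undirected graph, and it commutes with $L_0$. Hence $\lambda_*\ge N$ and $Le^{-Lt}=e^{-Nt}Le^{-L_1t}$. This gives $\|Le^{-Lt}\|\le2de^{-Nt}$, and $b\le10N$ because $d\le2N$. Also $\alpha_j\le2$ and $K_j\le s/N$. By~\eqref{eq:spectral}, $\dev(A)\le1+300s+12\log10\le330s$.

(ii) We may assume $\epsilon\le\frac12$. Take a periphery with $m$ nodes and a core with $n=N-m$ nodes, with all weights inside each part equal to $1$. Choose distinct numbers $\beta_p\in(1,1+\epsilon)$. The vectors supported on $\Cc$ with zero sum are eigenvectors of $L$ with a common eigenvalue. Their orthogonal complement has dimension $m+1$ and contains $\1$. Thus $s\le m+1$.

We have $L_\Pp=mI-\1\1^\top+n\diag(\beta)$. A subspace that contains $\1$ and is invariant under $L_\Pp$ is invariant under $\diag(\beta)$. Since the $\beta_p$ are distinct, it is all of $\R^m$. So no eigenvector of $L_\Pp$ is orthogonal to $\1$, nor to $\beta=L_\Pp\1/n$, and the $m$ eigenvalues are simple. They are smaller than $3N/2$, whence $K_\Pp>2m/(3N)$. Moreover $\omega_\Cc-\omega_\Pp=(n-m)(N-1)\ge3N^2/8$. Therefore $\theta>m/8$, and the points of $\Omega$ with average larger than $m/8$ form a nonempty open set.

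Along a solution starting in $\Omega$ we have $v_\Cc=0$, so
\[
\dot x_p=\sum_{p'\in\Pp\setminus\{p\}}v_{p'}-d_px_p,\qquad d_p\ge N-1\qquad(p\in\Pp).
\]
The inequality $|v_j|\le2|x_j|$ always holds. Thus the finite number $\zeta=\limsup_{t\to\infty}\|x_\Pp(t)\|$ satisfies $\zeta\le2(m-1)\zeta/(N-1)$, which forces $\zeta=0$. Eventually $v=0$, and then $x(t)\to0$.
\end{proof}

Taking $m=\lfloor N/4\rfloor$, we see that for $N\ge4$ the supremum of $\dev(A)$ over symmetric weights in $[1,1+\epsilon]$ lies between $\lfloor N/4\rfloor/8$ and $330N$, for every $\epsilon\in(0,1]$. For large $N$, the deviation is thus a discontinuous function of the weights.

\subsection{Path graph}
On the path, Corollary~\ref{cor:cubic} only gives $O(N^3\log N)$, because it adds up the contributions of the individuals separately. In fact many individuals slow down at the same time, and Proposition~\ref{prop:reduction} can take this into account.

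\begin{theorem}[Deviation--Path graph]\label{thm:path}
Let $\mathfrak d(N)$ be the number of divisors of $N$. There is an absolute constant $C$ such that, on the unweighted undirected path with $N\ge3$ nodes,
\[
\frac{(N-1)(N-3)}8\le\dev(A)\le C\,\mathfrak d(N)\,N^2\log^2N .
\]
Since $\mathfrak d(N)=N^{o(1)}$, it follows that $\dev(A)=N^{2+o(1)}$.
\end{theorem}

\begin{proof}
By~\cite[Proposition~2]{CF}, there is a constant solution with $x_N-x_1\ge(N-1)(N-3)/4$. The corresponding linear solution tends to consensus, and this gives the lower bound.

For the upper bound, write $y_j(t)=c+\sum_{k=1}^{N-1}c_k\phi_k(j)e^{-\lambda_kt}$, where
\[
\lambda_k=4\sin^2\frac{k\pi}{2N},\qquad\phi_k(j)=\cos\frac{k(2j-1)\pi}{2N}.
\]
We have $\lambda_1\ge4/N^2$, and hence $4\le b\le N^4$ by Theorem~\ref{thm:spectral}. The identity $\lambda_{k+1}-\lambda_k=4\sin\frac{(2k+1)\pi}{2N}\sin\frac\pi{2N}$ gives
\begin{equation}\label{eq:gap}
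|\lambda_l-\lambda_k|\ge4\min\{k,N-k\}/N^2\qquad(l\ne k).
\end{equation}
Each $\phi_k(j)$ is either zero or at least $1/N$ in modulus. It is zero exactly when $k\gcd(2j-1,N)/N$ is an odd integer. So there are at most $\mathfrak d(N)$ different sets among the $S_j=\{k:\phi_k(j)\ne0\}$.

Fix one such set $S$. For $t\in\R$, put $\gamma_k(t)=|c_k|e^{-\lambda_kt}$ and $\Gamma=\max_{k\in S}\gamma_k$. If $\Gamma\equiv0$, take $Z_S=\emptyset$ and $\chi_j=\psi_j=0$ for all $j$ with $S_j=S$. Otherwise $\log\Gamma$ decreases at rate at least $\lambda_1$. Let $Z_S$ be the set of times at which either
\begin{itemize}
\item $N^{-5}\le\Gamma\le N^{10}$, or
\item $\gamma_k=\Gamma$ and $\gamma_l\ge N^{-5}\Gamma$ for two distinct indices $k,l\in S$.
\end{itemize}
The first condition holds for a time at most $15\log N/\lambda_1$. If the second holds at time $t$, then the graphs of $\gamma_k$ and $\gamma_l$ cross within $5\log N/|\lambda_k-\lambda_l|$ of $t$. So $t$ lies within that distance of an endpoint of the interval $\{\gamma_k=\Gamma\}$. Summing over $k$ with the help of~\eqref{eq:gap}, we obtain $|Z_S|=O(N^2\log^2N)$.

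For $j$ with $S_j=S$, let $f=\dot y_j$, $\psi_j=f/(f^2+b^2)$ and $\chi_j=\1_{\{\Gamma\ge N^{-5}\}}$. This choice is admissible, because $|y_j-c|\le N\Gamma\le\frac1{16}$ when $\chi_j=0$. As $f$ has at most $N$ intervals of monotonicity,
\[
\int_0^\infty|\dot\psi_j|\le\int_0^\infty\frac{|\dot f|}{f^2+b^2}\le\frac{\pi N}b\le N .
\]
The remaining part $\rho_j^0=|\chi_j-\psi_jf|+b|\psi_j|$ of $\rho_j$ never exceeds $\frac32$. Outside $Z_S$ there are two cases.

If $\Gamma<N^{-5}$, then $|f|\le4N\Gamma\le b$, and $\rho_j^0\le2|f|/b\le2N\Gamma$. The integral of $\rho_j^0$ over these times is at most $2N^{-4}/\lambda_1\le1$.

If $\Gamma>N^{10}$, then a single term dominates, and
\[
|f|\ge\lambda_1\Gamma/N-4N\cdot N^{-5}\Gamma\ge2N^{-3}\Gamma\ge b .
\]
Hence $\rho_j^0\le2b/|f|\le N^7/\Gamma$, and the integral over these times is at most $N^{-3}/\lambda_1\le1$.

Since $\|A\rho\|\le2\max_j\rho_j$, we conclude that
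\[
\int_0^\infty\|A\rho\|\le3\sum_S|Z_S|+2N(N+2),
\]
where the sum is over the distinct sets $S_j$. Proposition~\ref{prop:reduction} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:end}
On a fixed network, the linear model predicts every trajectory of~\eqref{eq:model} up to a bounded number of quantization levels, however far apart the initial opinions are. The size of this error is not governed by disagreement alone: a group can agree exactly on a value that is far from its initial average.

Several quantitative questions remain. We do not know whether the logarithmic term in~\eqref{eq:spectral} is necessary, and this is the only gap in the order of growth in Corollary~\ref{cor:cubic}. We also do not know whether the deviation of the path is $O(N^2)$. For directed graphs we have proved finiteness but no explicit estimate. Finally, our lower bounds use specially arranged initial opinions, and the drift from random initial opinions may be much smaller.

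\end{document}
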